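\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf Certainty-Equivalent Control Barrier Functions:\\
Sharp Worst-Case Margins for Adaptive Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety is studied for nonlinear systems with an exactly measured state and a drift that is affine in an unknown constant parameter from a compact convex set.
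An ordinary control barrier function, tightened by a margin, and a locally Lipschitz controller are assumed for each parameter value, and the system starts in the tightened sets.
Suppose there is no disturbance and the Hessian of the barrier in the parameter is at least $-K$, with $K\succeq0$.
An adaptation law is then shown to keep the state in the safe set of the \emph{true} parameter whenever the margin exceeds half the squared $K$-radius of the parameter set.
Unlike the robust adaptive control barrier function theorem, this result needs neither a modified drift nor an assumption on the closed-loop estimate.
If the barrier is instead $L$-Lipschitz in the parameter and the parameter set is an ellipsoid, the threshold is $L$ times the Euclidean norm of the vector of semi-axes.
Both thresholds are optimal in the worst case over systems, among all deterministic causal controllers.
For a linear barrier rate $\lambda$ and a bounded regressor, a disturbance of size $\bar d$ in the barrier dynamics raises the first threshold by exactly $\bar d/\lambda$.
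\end{abstract}

\section{Introduction}
A control barrier function (CBF) reduces a state constraint to a pointwise inequality on the input \cite{ames}.
When actuation is limited, or the uncertainty is not matched by the input, the states from which a violation can be avoided depend on the model.
The natural design is then a family of barriers $h(x,\theta)$, one for each parameter value $\theta$, evaluated at an online estimate.
However, each update of the estimate moves the set being enforced, and that set may never be the one belonging to the actual plant.
This work determines how much the family must be tightened, in the worst case, for such a certainty-equivalent design to be safe.

Adaptive CBFs \cite{taylor} and robust adaptive CBFs (RaCBFs) \cite{racbf} account for the motion of the estimate by imposing the barrier inequality on a modified drift that contains the gradient of the barrier being sought.
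The RaCBF theorem \cite[Theorem 2]{racbf} also assumes that the estimation error stays within a known bound, and it concerns the safe set of the estimate.
Later work reduced conservatism under excitation \cite{hoagg}, eased the use of large gains \cite{tuners}, and built a logarithmic barrier into the adaptation law \cite{kamaldar}, in each case for barriers that do not depend on the parameter.
Parameter-dependent backup barriers were treated in \cite{backup}, using a single backup controller that is safe for every parameter.
The closest work is \cite{ucbf}, which removes the modified drift by adjusting the adaptation gain online.
Its guarantee presumes that the gain stays in a prescribed range, and the damped law proposed there to bound the gain gives input-to-state safety only.

Three results are established here.
First, a family of ordinary CBFs whose curvature in the parameter is bounded below keeps the state in the true safe set once its margin exceeds an explicit threshold (Theorem~\ref{thm:main}).
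The controller is locally Lipschitz, respects the input constraints, and uses neither excitation nor rate measurements.
Without disturbances, the threshold is zero for every family that is convex in the parameter.
Second, a threshold is obtained for families with bounded slope in the parameter, for ellipsoidal parameter sets and no disturbance (Theorem~\ref{thm:slope}).
Third, no deterministic causal controller can lower either threshold on its class of systems, where the barrier rate is taken to be linear if a disturbance is present (Theorem~\ref{thm:lower}).
In particular, the boundedness provisos in \cite{ucbf} cannot be dropped.

\section{Problem Formulation \& Preliminaries}
The plant is
\begin{equation}
\label{eq:dyn}
\dot x=f(x)-\Delta(x)^\top\theta^*+B(x)u+d(t),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$ is measured, $u\in\cU\subseteq\R^m$, the maps $f,\Delta,B$ are known and locally Lipschitz, and $d$ is measurable and locally bounded.
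The unknown constant $\theta^*$ lies in a known compact convex set $\Theta\subset\R^p$ of diameter $D>0$.
Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm.

Throughout, $\alpha:\R\to\R$ is continuous and strictly increasing with $\alpha(0)=0$.
The function $h:\R^n\times\R^p\to\R$ is continuously differentiable with locally Lipschitz gradient.
Let
\begin{gather*}
\cC_\theta=\{x:h(x,\theta)\ge0\},\qquad
\cZ=\{(x,\theta):\theta\in\Theta,\ x\in\cC_\theta\},\\
\cL(x,\theta,u)=\frac{\partial h}{\partial x}(x,\theta)\left[f(x)-\Delta(x)^\top\theta+B(x)u\right],\qquad
\psi(x,\theta)=\Delta(x)\frac{\partial h}{\partial x}(x,\theta)^\top .
\end{gather*}
The vector $\psi$ is called the regressor.
Along \eqref{eq:dyn}, every $\theta$ satisfies
\begin{equation}
\label{eq:id}
\frac{\partial h}{\partial x}(x,\theta)\,\dot x=\cL(x,\theta,u)+\psi(x,\theta)^\top(\theta-\theta^*)+\frac{\partial h}{\partial x}(x,\theta)\,d .
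\end{equation}

Two standard facts will be used.
The first is Danskin's theorem \cite{danskin}.
If $G(\theta,\pi)$ and $\partial G/\partial\pi$ are continuous for $\theta\in\Theta$ and $\pi$ in an open set, and the minimizer over $\Theta$ is unique, then $\min_\Theta G$ is continuously differentiable in $\pi$, with derivative $\partial G/\partial\pi$ evaluated at the minimizer.
The second is a comparison principle.
If $r$ is locally absolutely continuous, $r(0)\ge r_0>r_1$, and $\dot r\ge0$ at almost every time at which $r_1<r<r_0$, then $r\ge r_0$ throughout.
Differential relations are understood to hold almost everywhere.

\section{Adaptive Safety}
\subsection{Background}
Let $\Gamma\succ0$ be an adaptation gain and $\tilde\vartheta$ the largest possible parameter error.
An RaCBF \cite{racbf} is a function $h_r$ that satisfies, for $\theta\in\Theta$,
\begin{equation}
\label{eq:racbf}
\sup_{u\in\cU}\frac{\partial h_r}{\partial x}\left[f-\Delta^\top\Lambda+Bu\right]\ge-\alpha(h_r-c),
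\qquad \Lambda=\theta-\Gamma\Big(\frac{\partial h_r}{\partial\theta}\Big)^{\!\top},
\end{equation}
with $c=\frac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta$.
It is paired with the law $\dot{\hat\theta}=\Gamma\Delta(\partial h_r/\partial x)^\top$.
For $d=0$, the RaCBF theorem yields $h_r(x,\hat\theta)\ge0$ from an initial value of at least $c$, provided the estimate stays in $\Theta$.
If $h_r$ does not depend on $\theta$, projection enforces this proviso.
In general it cannot be enforced by any means.

\begin{example}
\label{ex:racbf}
Take $\dot x=-\theta^*$, $\Theta=[1,2]$, $\Gamma=\tilde\vartheta=1$, $\alpha(r)=r$, and $h_r=x+3\theta$.
The left side of \eqref{eq:racbf} is $3-\theta\ge1$, and the right side is at most $1/2$ wherever $h_r\ge0$.
Hence \eqref{eq:racbf} holds on every safe set.
Yet $x\to-\infty$, so the state leaves the safe set of every $\theta\in\Theta$.
The adaptation law is $\dot{\hat\theta}=1$, which keeps $h_r(x,\hat\theta)$ positive only by leaving $\Theta$.
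\end{example}

An unconditional theorem therefore needs a hypothesis other than \eqref{eq:racbf} on $\Theta$.

\subsection{Barrier Families}
The following condition involves only the actual drift of each model.
It is the inequality imposed on the controller in \cite{ucbf}.

\begin{definition}
\label{def:family}
The function $h$ is a \emph{barrier family with margin $c>0$} if there is a locally Lipschitz $\kappa:\R^n\times\Theta\to\cU$ such that
\begin{equation}
\label{eq:family}
\cL(x,\theta,\kappa(x,\theta))\ge-\alpha\big(h(x,\theta)-c\big)\qquad\text{for all }(x,\theta)\in\cZ .
\end{equation}
\end{definition}

\begin{definition}
The function $h$ has \emph{curvature bound} $K\succeq0$ if $h(x,\theta)+\frac12\theta^\top K\theta$ is convex in $\theta\in\Theta$ for every $x$.
The associated threshold is
\[
\cR_K=\inf_{\xi\in\R^p}\ \max_{\theta\in\Theta}\ \tfrac12(\theta-\xi)^\top K(\theta-\xi).
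\]
\end{definition}

The curvature bound holds, for instance, if $\partial^2h/\partial\theta^2\succeq-K$.
It links the two barrier conditions through the Moreau envelope \cite{moreau}.

\begin{proposition}
\label{prop:env}
Let $h$ have curvature bound $K\prec\Gamma^{-1}$ and satisfy the inequality in \eqref{eq:family} on all of $\R^n\times\Theta$.
Then
\[
h_r(x,\theta')=\min_{\theta\in\Theta}\left[h(x,\theta)+\tfrac12(\theta-\theta')^\top\Gamma^{-1}(\theta-\theta')\right]
\]
satisfies the inequality in \eqref{eq:racbf}, with the margin $c$ of $h$, for all $(x,\theta')\in\R^n\times\R^p$.
\end{proposition}
\begin{proof}
The objective is strongly convex, so its minimizer $\bar\theta$ is unique.
Danskin's theorem gives $\partial h_r/\partial x=\frac{\partial h}{\partial x}(x,\bar\theta)$ and $(\partial h_r/\partial\theta')^\top=\Gamma^{-1}(\theta'-\bar\theta)$.
Thus $\Lambda=\bar\theta$, and the left side of \eqref{eq:racbf} is $\sup_u\cL(x,\bar\theta,u)$.
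The claim follows from \eqref{eq:family} and $h(x,\bar\theta)\le h_r(x,\theta')$.
\end{proof}

For this envelope, the modified parameter $\Lambda$ is an estimate biased toward small barrier values.
The next subsection combines that bias with least squares.

\subsection{Families with Bounded Curvature}
\begin{assumption}
\label{as:d}
One of the following holds.
\begin{itemize}
\item[(a)] $d\equiv0$. In this case set $\bar d=\lambda=\delta=0$.
\item[(b)] The regressor $\psi$ is bounded on $\cZ$, $|\frac{\partial h}{\partial x}(x,\theta)d(t)|\le\bar d$ on $\cZ$ for all $t$, and $\alpha(r)-\lambda r$ is nondecreasing for some $\lambda>0$. In this case set $\delta=\bar d/\lambda$.
\end{itemize}
\end{assumption}

Suppose $c>\cR_K+\delta$.
Choose $\theta_c\in\R^p$, $\Gamma^{-1}\succ K$, and $\varepsilon>0$ so that
\begin{equation}
\label{eq:design}
\Phi(\theta)=\tfrac12(\theta-\theta_c)^\top\Gamma^{-1}(\theta-\theta_c)
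\qquad\text{satisfies}\qquad
c\ge\max_\Theta\Phi+\delta+4\varepsilon .
\end{equation}
This is possible by the definition of $\cR_K$, with $\Gamma^{-1}$ close to $K$.
Let $k(x,\theta)>0$ be locally Lipschitz with
\begin{equation}
\label{eq:k}
\varepsilon k\ge2\big(D\|\psi\|+\bar d\big)\quad\text{on }\cZ,
\end{equation}
and take $k$ constant in case (b).
Set $\sigma=-\alpha(-\varepsilon-\delta/2)>0$ and $\gamma=k^2/(4\sigma)$.
Define the cutoff
\begin{equation}
\label{eq:phi}
\varphi(r)=\max_{q\in[0,1]}\left[qr+\tfrac\varepsilon2(1-q^2)\right].
\end{equation}
It satisfies $\varphi(r)\ge r$, with equality for $r\ge\varepsilon$, and $\varphi'(r)=\min\{1,\max\{0,r/\varepsilon\}\}$.

The controller state consists of $w\in\R^p$, $\eta\in\R$, and the coefficients of a polynomial $J(\theta)$ of degree at most two.
The estimate is
\begin{equation}
\label{eq:est}
\hat\theta=\argmin_{\theta\in\Theta}G(\theta),\qquad
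G(\theta)=\varphi(h(x,\theta))+\Phi(\theta)+w^\top\theta+J(\theta).
\end{equation}
With $y=G(\hat\theta)-\eta$, $s=w^\top\hat\theta-y$, and $\chi=\varphi'(h(x,\hat\theta))$, the adaptation law is
\begin{equation}
\label{eq:law}
\begin{aligned}
\dot w&=-\chi\,[\,kw+\psi\,],\\
\dot J(\theta)&=\chi\,[\,\gamma(w^\top\theta-y)^2-\lambda J(\theta)\,],\\
\dot\eta&=\chi\,[\,\cL-ks+\gamma s^2-\lambda J(\hat\theta)\,].
\end{aligned}
\end{equation}
Here $k,\gamma,\psi$ are evaluated at $(x,\hat\theta)$ and $\cL$ at $(x,\hat\theta,u)$.
The second line is an identity between polynomials in $\theta$.
Initially $w=0$, $J=0$, and $\eta=G(\hat\theta)$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:d} hold, and let $h$ be a barrier family with curvature bound $K$ and margin
\[
c>\cR_K+\delta .
\]
Apply $u=\kappa(x,\hat\theta)$ with \eqref{eq:design}--\eqref{eq:law}, where $\kappa:\R^n\times\Theta\to\cU$ is any locally Lipschitz map satisfying
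\begin{equation}
\label{eq:filter}
\cL(x,\theta,\kappa(x,\theta))\ge-\alpha\big(h(x,\theta)+\Phi(\theta)-c\big)\qquad\text{on }\cZ .
\end{equation}
The map in Definition~\ref{def:family} is one such choice.
If $h(x_0,\theta)+\Phi(\theta)\ge c$ for all $\theta\in\Theta$, then for every $\theta^*\in\Theta$ the closed loop has a unique maximal solution, and along it
\[
h(x(t),\theta^*)\ge\varepsilon .
\]
The solution exists for all $t\ge0$ unless $x$ is unbounded on a finite interval.
In particular, it does so if $\cC_{\theta^*}$ is bounded.
\end{theorem}

\begin{remark}
Biasing an estimate by a value function goes back to \cite{kumar}, where the bias is optimistic.
Worst-case combinations of a value function and an accumulated residual underlie minimax adaptive control \cite{didinsky,rantzer}.
The pair $(w,y)$ is a swapping filter in the sense of \cite{kkk}, realized here through the optimal value of \eqref{eq:est}.
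If the cutoff is omitted and $k=\gamma=\lambda=0$, then $\theta'=\theta_c-\Gamma w$ follows the law of \cite{taylor,racbf} for the envelope in Proposition~\ref{prop:env}.
\end{remark}

Theorem~\ref{thm:main} compares with the RaCBF theorem as follows.
For a barrier independent of $\theta$, conditions \eqref{eq:racbf} and \eqref{eq:family} impose the same inequality and $K=0$.
The earlier safety guarantee is then recovered and extended to disturbances.
For a parameter-dependent barrier the hypotheses differ, as Example~\ref{ex:racbf} shows they must.
The barrier is now designed for the actual drift, nothing is assumed about the closed-loop estimate, and the protected set is that of the true plant.
One could instead apply the RaCBF theorem to the envelope in Proposition~\ref{prop:env}.
Even with its proviso granted, the tightening would have to cover every error in $\Theta-\Theta$, which costs at least $4\cR_K$ when $\Theta$ is centrally symmetric.

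The online work consists of integrating \eqref{eq:law}, solving one strongly convex program in $p$ variables, and meeting one affine constraint on $u$.
The gains $k$ and $\gamma$ generally grow as $c$ approaches the threshold.

\subsection{Recovering the Margin from Data}
In \cite{racbf}, set membership identification relaxes the tightening as data arrive.
The polynomial $J$ can serve the same purpose.

\begin{corollary}
\label{cor:data}
In Theorem~\ref{thm:main} under Assumption~\ref{as:d}(a), replace $c$ in \eqref{eq:filter} by
\[
\ell=4\varepsilon+\max_{\theta\in\Theta}\,[\Phi(\theta)-J(\theta)],
\]
and allow $\kappa$ to be a locally Lipschitz function of $(x,\theta,\ell)$.
Then $\ell$ is nonincreasing, $\ell\le c$, and the conclusions of Theorem~\ref{thm:main} hold.
If moreover $x$ is bounded and the least eigenvalue of $W(t)=\int_0^t\chi\gamma\,ww^\top$ tends to infinity, then $\hat\theta\to\theta^*$ and the tightening $\ell-\Phi(\hat\theta)$ tends to $4\varepsilon$.
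\end{corollary}

\subsection{Families with Bounded Slope}
A barrier may have large curvature but moderate slope in $\theta$.
The relevant quantity is then the distance traveled by the estimate, a viewpoint used for mistake bounds in \cite{ho}.
Let
\begin{equation}
\label{eq:slope}
\Theta=\{\theta_c+Av:\|v\|\le1\},\qquad
\Big\|\frac{\partial h}{\partial\theta}\Big\|\le L\quad\text{on }\R^n\times\Theta,
\end{equation}
with $A$ invertible, and write $a=\|A\|_F$.
For $c>La$, redefine
\[
\varepsilon=\frac{c-La}{5},\qquad \sigma=-\alpha(-\varepsilon),\qquad
k=1+\frac{a\|\psi\|}{\varepsilon},\qquad \gamma=\frac{k^2}{4\sigma\varepsilon}.
\]
With $s=\eta-h(x,\hat\theta)$, consider the filtered least-squares law (cf.\ \cite{kkk})
\begin{equation}
\label{eq:ls}
\begin{aligned}
\dot w&=-kw-\psi, &\qquad \dot{\hat\theta}&=-\gamma Pws,\\
\dot P&=-\gamma Pww^\top P, & \dot\eta&=\cL-ks+\Big(\frac{\partial h}{\partial\theta}+w^\top\Big)\dot{\hat\theta}.
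\end{aligned}
\end{equation}
All functions are evaluated at the current state, estimate, and input.
Initially $w=0$, $\hat\theta=\theta_c$, $P=AA^\top$, and $\eta=h(x_0,\theta_c)$.

\begin{theorem}
\label{thm:slope}
Let $d\equiv0$, let \eqref{eq:slope} hold, and let $h$ be a barrier family with margin
\[
c>L\|A\|_F .
\]
Apply $u=\kappa(x,\hat\theta)$ with \eqref{eq:ls} and any $\kappa$ as in Definition~\ref{def:family}.
If $h(x_0,\theta_c)\ge c$, then for every $\theta^*\in\Theta$ the closed loop has a unique maximal solution, and along it
\[
\hat\theta(t)\in\Theta,\qquad h(x(t),\hat\theta(t))\ge\varepsilon,\qquad h(x(t),\theta^*)\ge\varepsilon .
\]
The solution exists for all $t\ge0$ unless $x$ is unbounded on a finite interval.
\end{theorem}

\section{Limits of Adaptive Safety}
A \emph{causal controller} is any deterministic rule that selects a measurable input in $\cU$ from the past of the state, and for which the closed loop has a unique solution on each interval $[0,t]$.
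It may be discontinuous, have unlimited memory, and know everything about the problem except $\theta^*$.

\begin{theorem}
\label{thm:lower}
Let $\alpha$ be locally Lipschitz and consider either of the following settings.
\begin{itemize}
\item[(i)] $\Theta$ and $K\succeq0$ are arbitrary and $0<c<\cR_K+\delta$. Here either $\bar d=\delta=0$, or $\alpha(r)=\lambda r$ and $\delta=\bar d/\lambda$.
\item[(ii)] $\Theta$ is the ellipsoid in \eqref{eq:slope}, $\bar d=\delta=0$, and $0<c<L\|A\|_F$.
\end{itemize}
There exist a system \eqref{eq:dyn} with $n=2p+2$ and $\cU=\Theta$, a smooth barrier family $h$ with margin $c$, and an initial state $x_0$ with the following properties.
\begin{enumerate}
\item Assumption~\ref{as:d} holds, with $d\equiv0$ if $\bar d=0$, and $h(x_0,\theta)\ge c$ for all $\theta\in\Theta$.
\item The family has curvature bound $K$ in setting (i) and satisfies \eqref{eq:slope} in setting (ii).
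\item For every causal controller there are $\theta^*\in\Theta$ and a time $t$ at which $h(x(t),\theta)<0$ for all $\theta\in\R^p$.
\end{enumerate}
\end{theorem}

Below the thresholds, then, even the weaker goal of \cite{racbf,ucbf}, to stay in the safe set of some estimate, can be unattainable.
For a ball of radius $R$ and no disturbance, the thresholds are $\frac12\lambda_{\max}(K)R^2$ and $\sqrt p\,LR$.
A curvature bound gives a margin independent of the number of parameters, whereas a slope bound cannot.

For any $c>0$, setting (i) applies with $K$ a large multiple of the identity.
Hence \eqref{eq:family} and the initial condition $h\ge c$ do not by themselves imply adaptive safety, however the gain is adjusted.
The guarantee in \cite[Theorem 2]{ucbf} thus depends essentially on its gain and estimate remaining in their prescribed ranges.

\begin{remark}
The construction forces the controller to commit to a parameter before the plant reveals it.
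Commitment before information is also studied, in a statistical setting, in \cite{saligrama}.
Revealing one coordinate at a time is the classical device behind the $\sqrt p$ lower bound for convex body chasing \cite{friedman}.
The proof realizes these games by a locally Lipschitz plant, affine in $\theta^*$, for which the barrier inequality holds at every state.
\end{remark}

\section{Illustrative Example}
Take the pitch model of \cite{racbf}, but let the lift coefficient be unknown as well:
\[
\dot x_1=x_2-\theta_1^*\sin2x_1,\qquad
\dot x_2=-\theta_2^*x_2-\theta_3^*\sin2x_1+u .
\]
Here $x_1$ is the angle of attack, $x_2$ is the pitch rate, and $\cU=\R$.
The parameter $\theta_1^*$ is unmatched.
Fix $\beta,\bar x>0$.

For the stall constraint $x_1\le\bar x$, the usual second-order barrier is
\[
h(x,\theta)=\beta(\bar x-x_1)-x_2+\theta_1\sin2x_1 .
\]
Since $\cL(x,\theta,u)=\cL(x,\theta,0)-u$, the filter $\kappa=\min\{u_d(x),\ \cL(x,\theta,0)+h-c\}$ satisfies \eqref{eq:family} with $\alpha(r)=r$ for any locally Lipschitz command $u_d$.
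The barrier is affine in $\theta$, so $K=0$ and Theorem~\ref{thm:main} applies with every $c>0$.
From any initial state allowed by that theorem, $r=\bar x-x_1$ obeys $\dot r+\beta r=h(x,\theta^*)>0$.
The stall constraint is therefore preserved along the solution if it holds initially.
A guarantee on $h(x,\hat\theta)$ alone would give only $\dot r+\beta r\ge-|\hat\theta_1-\theta_1^*|$.

For the two-sided constraint $|x_1|\le\bar x$, let $e=x_1+(x_2-\theta_1\sin2x_1)/\beta$ and $h=\bar x^2-x_1^2-e^2$.
In the model with parameter $\theta$ one has $\dot x_1=\beta(e-x_1)$, and a smooth feedback gives $\dot e=-\beta(x_1+e)$.
Then $\cL=-2\beta(h-\bar x^2)$, so $h$ is a barrier family with $\alpha(r)=2\beta r$ and any margin $c\le\bar x^2$.
A curvature bound is $K=\mathrm{diag}(2/\beta^2,0,0)$.
If $\theta_1$ ranges over an interval of length $2R$, then $\cR_K=R^2/\beta^2$, and Theorem~\ref{thm:main} applies whenever $R^2/\beta^2<c\le\bar x^2$.
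The safe sets are compact, so the guarantee holds for all time.

\section{Conclusion}
Ordinary barrier functions, designed one model at a time, were shown to protect the safe set of the true plant under a curvature bound, or under a slope bound on an ellipsoid.
The worst-case margin was determined in both classes.
A particular system may need less, and equality in the thresholds is not decided here.
Measurement noise remains open, as do disturbances and general parameter sets under a slope bound.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: well-posedness.}
For $q\in[0,1]$, the function
\[
qh+\tfrac12\theta^\top K\theta=q\big(h+\tfrac12\theta^\top K\theta\big)+(1-q)\tfrac12\theta^\top K\theta
\]
is convex on $\Theta$.
By \eqref{eq:phi}, so is $\varphi(h)+\frac12\theta^\top K\theta$.
Hence $G$ is strongly convex on $\Theta$ for all $\pi=(x,w,J)$ in the open set where $\Gamma^{-1}-K+\nabla^2J\succ0$, with a locally uniform modulus $\mu_0>0$.

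Let $\hat\theta_1,\hat\theta_2$ be the minimizers for nearby points $\pi_1,\pi_2$.
Adding their first-order optimality conditions and using strong convexity gives
\[
\mu_0\|\hat\theta_1-\hat\theta_2\|\le\|\nabla_\theta G(\hat\theta_2,\pi_1)-\nabla_\theta G(\hat\theta_2,\pi_2)\| .
\]
Since $\varphi'$ and the gradient of $h$ are locally Lipschitz, so is $\pi\mapsto\hat\theta$.
The closed-loop vector field is thus locally Lipschitz in the state, and a unique maximal solution exists.
By variation of constants in \eqref{eq:law}, $J$ is an integral of squares of affine functions with nonnegative weights.
Therefore $J\ge0$ and $\nabla^2J\succeq0$ along the solution.

\emph{Step 2: the filter.}
Write $\hat d=\frac{\partial h}{\partial x}(x,\hat\theta)d$.
Whenever $\chi>0$ one has $(x,\hat\theta)\in\cZ$, so \eqref{eq:k}, \eqref{eq:filter}, and $|\hat d|\le\bar d$ are available.
Danskin's theorem and \eqref{eq:id} give
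\begin{align*}
\frac{d}{dt}G(\hat\theta)
&=\chi\big[\cL+\psi^\top(\hat\theta-\theta^*)+\hat d\,\big]+\dot w^\top\hat\theta+\dot J(\hat\theta)\\
&=\chi\big[\cL-\psi^\top\theta^*+\hat d-kw^\top\hat\theta+\gamma s^2-\lambda J(\hat\theta)\big].
\end{align*}
Subtracting $\dot\eta$ yields $\dot y=\chi[-\psi^\top\theta^*+\hat d-ky]$.
The error $\tilde y=y-w^\top\theta^*$ then satisfies
\[
\dot{\tilde y}=\chi\,[\hat d-k\tilde y],\qquad \tilde y(0)=0 .
\]
In case (a), $\tilde y\equiv0$.
In case (b), $k$ is constant and comparison gives $|\tilde y|\le\bar d/k\le\varepsilon/2$.

Next, $\frac{d}{dt}\frac12\|w\|^2\le-\chi\|w\|(k\|w\|-\|\psi\|)$.
By \eqref{eq:k}, this is nonpositive when $\|w\|\ge\varepsilon/(2D)$.
Since $s=w^\top(\hat\theta-\theta^*)-\tilde y$, it follows that
\begin{equation}
\label{eq:bounds}
\|w\|\le\frac{\varepsilon}{2D},\qquad |\tilde y|\le\frac\varepsilon2,\qquad |s|\le\varepsilon .
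\end{equation}

Finally, $\frac{d}{dt}J(\theta^*)=\chi[\gamma\tilde y^2-\lambda J(\theta^*)]$.
In case (a) this gives $J(\theta^*)\equiv0$.
In case (b), $\sigma\ge\lambda(\varepsilon+\delta/2)\ge\bar d/2$, so $\gamma\tilde y^2\le\bar d^{\,2}/(4\sigma)\le\bar d/2$.
In both cases,
\begin{equation}
\label{eq:Jstar}
J(\theta^*)\le\delta/2 .
\end{equation}

\emph{Step 3: a lower bound on $\eta$.}
By the definitions of $y$ and $s$,
\[
\eta=\varphi(h(x,\hat\theta))+\Phi(\hat\theta)+J(\hat\theta)+s .
\]
Hence $h+\Phi+J\le\eta+\varepsilon$ at $\hat\theta$.
The function $\alpha(r)-\lambda r$ is nondecreasing in both cases, and $J\ge0$.
When $\chi>0$, \eqref{eq:filter} therefore gives, at $\hat\theta$,
\[
\cL-\lambda J\ge-\alpha(h+\Phi-c)-\lambda J\ge-\alpha(h+\Phi+J-c)\ge-\alpha(\eta+\varepsilon-c).
\]
Also $-ks+\gamma s^2\ge-k^2/(4\gamma)=-\sigma$.
Thus
\begin{equation}
\label{eq:eta}
\dot\eta\ge\chi\,\big[\alpha(-\varepsilon-\delta/2)-\alpha(\eta+\varepsilon-c)\big],
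\end{equation}
which holds trivially when $\chi=0$.
The right side is nonnegative if $\eta\le c-2\varepsilon-\delta/2$.
Since $\eta(0)=\min_\Theta[\varphi(h(x_0,\cdot))+\Phi]\ge c$, comparison gives $\eta\ge c-2\varepsilon-\delta/2$.

\emph{Step 4: safety.}
Because $\hat\theta$ minimizes $G$ and $\theta^*\in\Theta$,
\[
\eta=G(\hat\theta)-y\le G(\theta^*)-y=\varphi(h(x,\theta^*))+\Phi(\theta^*)+J(\theta^*)-\tilde y .
\]
Step 3, \eqref{eq:bounds}, \eqref{eq:Jstar}, and \eqref{eq:design} now give
\[
\varphi(h(x,\theta^*))\ge c-\Phi(\theta^*)-\delta-\tfrac52\varepsilon\ge\tfrac32\varepsilon .
\]
Since $\varphi(r)\le\varepsilon$ for $r\le\varepsilon$, this implies $h(x,\theta^*)\ge\varepsilon$.

\emph{Step 5: continuation.}
Suppose the maximal interval is finite and $x$ is bounded on it.
By \eqref{eq:bounds}, $w$ and $y=w^\top\theta^*+\tilde y$ are bounded, and $\gamma$ is bounded by continuity.
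The coefficients of $J$ are then bounded by \eqref{eq:law}, and so is $\eta=G(\hat\theta)-y$.
As $\nabla^2J\succeq0$, the solution stays in a compact subset of the domain of the vector field.
This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
The level $\ell$ is a Lipschitz function of the coefficients of $J$, so Steps 1, 2, and 5 above are unchanged.
Since $\tilde y=0$ and $\lambda=0$,
\[
J(\theta)=(\theta-\theta^*)^\top W(t)(\theta-\theta^*).
\]
Thus $\ell$ is nonincreasing and $\Phi(\theta^*)+4\varepsilon\le\ell\le c$.
In particular, the map in Definition~\ref{def:family} remains admissible.
Inequality \eqref{eq:eta} holds with $\ell$ in place of $c$, so $\frac{d}{dt}(\eta-\ell)\ge0$ whenever $\eta-\ell\le-2\varepsilon$.
Hence $\eta\ge\ell-2\varepsilon\ge\Phi(\theta^*)+2\varepsilon$, and Step 4 gives $\varphi(h(x,\theta^*))\ge2\varepsilon$.

If $x$ is bounded, then $G(\hat\theta)\le G(\theta^*)$ bounds $J(\hat\theta)$ uniformly in time.
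At any maximizer of $\Phi-J$ one has $J\le\max_\Theta\Phi$.
When the least eigenvalue of $W$ diverges, both $\hat\theta$ and these maximizers therefore converge to $\theta^*$.
So $\ell-\Phi(\hat\theta)\to4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Extend $\kappa$ to $\R^n\times\R^p$ by projecting its second argument onto $\Theta$.
The closed loop is locally Lipschitz and has a unique maximal solution.
Let $\tilde\theta=\hat\theta-\theta^*$ and $\nu=\varepsilon/a$.
Since $\|\psi\|/k\le\nu$, the argument used for \eqref{eq:bounds} gives $\|w\|\le\nu$.
By \eqref{eq:id} and \eqref{eq:ls},
\[
\dot s=-ks+w^\top\dot{\hat\theta}-\psi^\top\tilde\theta,
\qquad\text{so}\qquad
\frac{d}{dt}(s-w^\top\tilde\theta)=-k(s-w^\top\tilde\theta).
\]
The difference is initially zero, and hence $s=w^\top\tilde\theta$.

The Riccati equation has the solution $P=\big((AA^\top)^{-1}+\int_0^t\gamma ww^\top\big)^{-1}$, and $\frac{d}{dt}(P^{-1}\tilde\theta)=\gamma ws-\gamma ws=0$.
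Write $\theta^*=\theta_c+Av$ with $\|v\|\le1$, and let $Q=A^{-1}PA^{-\top}$.
Then $0\prec Q\preceq I$ and $\tilde\theta=-AQv$.
Consequently $\hat\theta=\theta_c+A(I-Q)v\in\Theta$.

Let $V=\tilde\theta^\top P^{-1}\tilde\theta$ and $\Psi=\frac12(a^{-1}\tr P+aV)$.
One has $\dot V=-\gamma s^2$ and $\frac{d}{dt}\tr P=-\gamma\|Pw\|^2$, with $V(0)\le1$ and $\tr P(0)=a^2$.
Thus $V\le1$ and $\Psi\le a$.
The arithmetic--geometric mean inequality gives
\begin{equation}
\label{eq:path}
\|\dot{\hat\theta}\|=\gamma\|Pw\|\,|s|\le-\dot\Psi,\qquad
\|\tilde\theta\|\le\sqrt{V\tr P}\le\Psi .
\end{equation}

Define $H=\eta-(L+\nu)\Psi-\varepsilon V$.
By \eqref{eq:slope} and \eqref{eq:path},
\[
\dot H\ge\cL-ks+\varepsilon\gamma s^2\ge\cL-\sigma .
\]
Since $h(x,\hat\theta)=\eta-s$ and $|s|\le\nu\Psi$,
\begin{equation}
\label{eq:sandwich}
H+L\Psi\le h(x,\hat\theta)\le H+La+3\varepsilon=H+c-2\varepsilon .
\end{equation}
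If $0<H<\varepsilon$, then \eqref{eq:sandwich} shows that $(x,\hat\theta)\in\cZ$ and $h(x,\hat\theta)-c\le-\varepsilon$.
In that case \eqref{eq:family} gives $\cL\ge\sigma$, so $\dot H\ge0$.
Also $H(0)\ge2\varepsilon$ by \eqref{eq:sandwich}, and comparison yields $H\ge\varepsilon$.
Therefore $h(x,\hat\theta)\ge\varepsilon$ and
\[
h(x,\theta^*)\ge h(x,\hat\theta)-L\|\tilde\theta\|\ge H\ge\varepsilon .
\]
The signals $w,P,\hat\theta,s$ are bounded, and $\eta=h(x,\hat\theta)+s$ is bounded when $x$ is.
This proves the continuation claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the barrier.}
Constants $\mu\in(0,1)$ and $\omega>0$ will be fixed at the end.
In setting (i), let $N=1$, $\Pi_1=I$, and $\rho_1(v)=\frac12v^\top Kv$.
In setting (ii), let $N=p$, let $e_1,\dots,e_p$ be orthonormal eigenvectors of $AA^\top$ with eigenvalues $a_1^2,\dots,a_p^2$, and set
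\[
\Pi_j=e_je_j^\top,\qquad
\rho_j(v)=\frac{L}{\sqrt{1+p\mu^2}}\left(\sqrt{(e_j^\top v)^2+\mu^2}-\mu\right).
\]
In both settings $\rho_j$ is smooth, convex, and nonnegative, with $\rho_j(0)=0$ and $\rho_j(v)=\rho_j(\Pi_jv)$.
Hence
\begin{equation}
\label{eq:rho}
\nabla\rho_j(v)=\Pi_j\nabla\rho_j(v),\qquad \nabla\rho_j(v)^\top v\ge\rho_j(v).
\end{equation}

Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
For $1\le j\le N$ and $i\in\{1,2,3\}$, let $S_{j,i}(\tau)=S(\tau-3j-i+4)$.
The interval $[3j+i-4,\,3j+i-3]$ on which $S_{j,i}$ rises is called stage $(j,i)$.
Put $b_j=\mu+(1-\mu)(S_{j,1}-S_{j,3})\in[\mu,1]$.
With the state $x=(\tau,z,\xi,\zeta)\in\R\times\R\times\R^p\times\R^p$, define
\[
h(x,\theta)=z-\sum_jb_j(\tau)\rho_j(\theta-\xi).
\]
In setting (i), $b_1\le1$ gives the curvature bound $K$.
In setting (ii), at most one $b_j$ exceeds $\mu$ at any $\tau$, and the gradients $\nabla\rho_j$ are mutually orthogonal.
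This gives $\|\partial h/\partial\theta\|\le L$.

\emph{Step 2: the plant.}
Let $v_j$ be the projection of $\Pi_j(\zeta-\xi)$ onto the closed ball of radius $D$ about the origin, and let
\[
T_j(x,\theta)=\rho_j(v_j)+\nabla\rho_j(v_j)^\top(\theta-\xi-v_j),\qquad
g(\tau,\xi)=\max_{\theta\in\Theta}\sum_jb_j(\tau)\rho_j(\theta-\xi).
\]
The function $T_j$ is affine in $\theta$ and depends on it only through $\Pi_j\theta$.
By convexity, $T_j(x,\theta)\le\rho_j(\theta-\xi)$.
The dynamics are
\begin{align*}
\dot\tau&=\omega,\qquad
\dot\xi=\frac\omega\mu\sum_jS_{j,1}'\,\Pi_j(u-\xi),\qquad
\dot\zeta=\omega\sum_jS_{j,2}'\,\Pi_j\theta^*,\\
\dot z&=-\alpha(z-c-g)-\omega(1-\mu)\sum_jS_{j,3}'\,T_j(x,\theta^*)-\bar d,
\end{align*}
where $u\in\Theta$ and the term $-\bar d$ is the disturbance.
This is a locally Lipschitz system of the form \eqref{eq:dyn}.
Its regressor $\psi=\omega(1-\mu)\sum_jS_{j,3}'\nabla\rho_j(v_j)$ is bounded and $\partial h/\partial z=1$, so Assumption~\ref{as:d} holds.

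Take $\kappa(x,\theta)=\theta$ and abbreviate $\rho_j=\rho_j(\theta-\xi)$.
By \eqref{eq:rho},
\[
\cL(x,\theta,\theta)\ge-\alpha(z-c-g)
+\omega\sum_jS_{j,1}'\Big(\frac{b_j}{\mu}-(1-\mu)\Big)\rho_j
+\omega(1-\mu)\sum_jS_{j,3}'\,(\rho_j-T_j).
\]
Both sums are nonnegative, and $h(x,\theta)\ge z-g$ for $\theta\in\Theta$.
So the inequality in \eqref{eq:family} holds on all of $\R^n\times\Theta$.

\emph{Step 3: trajectories.}
If $\bar d=0$, let $t_1=0$.
Otherwise let $t_1=\lambda^{-1}\log(1/\mu)$.
Start from $\tau=-\omega t_1$, $\zeta=0$, any fixed $\xi\in\Theta$, and $z=c+g_0$, where $g_0$ is the initial value of $g$.
Then $h(x_0,\theta)\ge c$ on $\Theta$.

For any input, $\Pi_j\xi$ is a weighted average of its initial value and past values of $\Pi_ju$, so it stays in $\Pi_j\Theta$.
Hence $\|\Pi_j(\theta-\xi)\|\le D$ for $\theta\in\Theta$.
It follows that $g\le\bar g$ and $g_0\le\mu\bar g$, where $\bar g=\frac12\lambda_{\max}(K)D^2$ in setting (i) and $\bar g=pLD$ in setting (ii).

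On $[0,t_1]$, the quantity $r=z-c-g_0$ solves $\dot r=-\alpha(r)-\bar d$ with $r(0)=0$.
By the choice of $t_1$,
\[
z(t_1)=c+g_0-(1-\mu)\delta .
\]
The stages occupy the time interval $[t_1,t_2]$, where $t_2=t_1+3N/\omega$.
Let $\bar\xi=\xi(t_2)$.
From the end of stage $(j,1)$ onward, $\Pi_j\xi=\Pi_j\bar\xi$.
From the end of stage $(j,2)$ onward, $\Pi_j\zeta=\Pi_j\theta^*$.
During stage $(j,3)$, therefore, $v_j=\Pi_j(\theta^*-\bar\xi)$ and $T_j(x,\theta^*)=\rho_j(\theta^*-\bar\xi)$.
If $z\ge0$ throughout $[t_1,t_2]$, integrating $\dot z$ gives
\begin{equation}
\label{eq:final}
z(t_2)\le c+\mu\bar g+\frac{3N}{\omega}\,|\alpha(-c-\bar g)|-(1-\mu)\Big[\delta+\sum_j\rho_j(\theta^*-\bar\xi)\Big].
\end{equation}

\emph{Step 4: the parameter.}
Fix a causal controller.
Until the end of stage $(j,1)$, the vector field involves $\theta^*$ only through $\Pi_1\theta^*,\dots,\Pi_{j-1}\theta^*$.
By causality and uniqueness, these components determine $\Pi_j\bar\xi$.

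In setting (i), $\bar\xi$ is thus independent of $\theta^*$.
By the definition of $\cR_K$, some $\theta^*\in\Theta$ has $\rho_1(\theta^*-\bar\xi)\ge\cR_K$.

In setting (ii), consider the points with $e_j^\top(\theta^*-\theta_c)=\pm a_j^2/a$ for all $j$, where $a^2=\sum_ja_j^2=\|A\|_F^2$.
They lie in $\Theta$ because $\sum_j(a_j^2/a)^2/a_j^2=1$.
Choose the signs successively.
Once the first $j-1$ are fixed, so is $e_j^\top\bar\xi$, and one choice of the $j$th sign gives $|e_j^\top(\theta^*-\bar\xi)|\ge a_j^2/a$.
Summing over $j$,
\[
\sum_j\rho_j(\theta^*-\bar\xi)\ge\frac{L(a-p\mu)}{\sqrt{1+p\mu^2}} .
\]

Insert these lower bounds, which do not depend on the controller, into \eqref{eq:final}.
As $\mu\to0$ and $\omega\to\infty$, the resulting upper bound on $z(t_2)$ tends to $c-\delta-\cR_K$ in setting (i) and to $c-La$ in setting (ii).
Both limits are negative, so $\mu$ and $\omega$ can be fixed in advance to make the bound negative.
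This contradicts $z\ge0$ on $[t_1,t_2]$.
Hence $z(t)<0$ at some time, and then $h(x(t),\theta)\le z(t)<0$ for all $\theta\in\R^p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{taylor} A.~J. Taylor and A.~D. Ames, ``Adaptive safety with control barrier functions,'' in \emph{Proc. American Control Conf.}, 2020. arXiv:1910.00555.

\bibitem{racbf} B.~T. Lopez, J.-J.~E. Slotine, and J.~P. How, ``Robust adaptive control barrier functions: An adaptive \& data-driven approach to safety (extended version),'' arXiv:2003.10028, 2020.

\bibitem{hoagg} R.~Gutierrez and J.~B. Hoagg, ``Adaptive control barrier functions with vanishing conservativeness under persistency of excitation,'' arXiv:2411.12899, 2024.

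\bibitem{tuners} M.~Mirtaba and M.~H. Cohen, ``High order tuners for adaptive safety of robotic systems,'' arXiv:2604.14308, 2026.

\bibitem{kamaldar} M.~Kamaldar, ``Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty,'' arXiv:2601.17683, 2026.

\bibitem{backup} E.~Da\c{s}, D.~E.~J. van Wijk, T.~G. Molnar, A.~D. Ames, and J.~W. Burdick, ``Robust adaptive backup control barrier functions,'' arXiv:2607.20842, 2026.

\bibitem{ucbf} B.~T. Lopez and J.-J.~E. Slotine, ``Unmatched control barrier functions: Certainty equivalence adaptive safety,'' in \emph{Proc. American Control Conf.}, 2023. arXiv:2207.13873.

\bibitem{danskin} J.~M. Danskin, \emph{The Theory of Max-Min}. Springer, 1967.

\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.

\bibitem{kumar} P.~R. Kumar and A.~Becker, ``A new family of optimal adaptive controllers for Markov chains,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~1, 1982.

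\bibitem{didinsky} G.~Didinsky and T.~Ba\c{s}ar, ``Minimax adaptive control of uncertain plants,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1994.

\bibitem{rantzer} A.~Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' in \emph{Proc. Learning for Dynamics and Control}, 2021.

\bibitem{kkk} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{ho} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.

\bibitem{saligrama} V.~Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.

\bibitem{friedman} J.~Friedman and N.~Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, 1993.
\end{thebibliography}

\end{document}
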